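# The Global Sensitivity of Outlier Filtering in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to estimate a mean both robustly and privately is to filter out outliers and then add noise calibrated to global sensitivity. We determine how small that sensitivity can be made, in the worst case over filtering criteria, for every symmetric convex data domain and every norm, up to one logarithm of the dimension. Without filtering, the sensitivity is governed by the radius of the domain. With filtering, it is governed by the radius of the best ellipsoid containing the domain. For $n$ points in the unit ball of $\ell_p^d$ and a small constant fraction of outliers, the answer is $\Theta(d^{|1/p-1/2|}/n)$.

As a result, every Gaussian mechanism can be combined with every filtering criterion at a constant-factor cost. Under pure differential privacy, calibrating noise to sensitivity can lose a factor $\sqrt d$ to the exponential mechanism, whichever estimator and norm are used. We also prove that spectral filtering cannot be made stable: replacing one record can force an accurate filter to change its decision on $\Omega(\sqrt d)$ records.

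## 1 Introduction

### 1.1 Background and Problem Statement

High-dimensional robust mean estimators discard points until the remainder passes a test, called a certificate, and then average what is left. Dhar and Huang (2020) proposed making such an estimator private with a single addition of noise. This requires an estimator $T$ that keeps the guarantee of the certificate and has a small, preferably dimension-independent, value of

$$\Delta T=\sup_{X,X'\text{ adjacent}}\|T(X)-T(X')\|.$$

They bound this quantity by applying the filter's accuracy guarantee to both data sets. That argument applies when both are corruptions of a good sample, whereas privacy concerns all adjacent pairs. Some bound on the data is also needed, because any two data sets are connected by $n$ replacements.

We therefore pose their question as follows. Given a data domain $K\subset\mathbb R^d$ and a norm, what is the smallest global sensitivity compatible with filtering? The norm matters because each noise distribution comes with its own: $\ell_2$ for Gaussian noise, $\ell_1$ for Laplace noise, and an arbitrary norm for the mechanisms of Hardt and Talwar (2010).

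Let $\Gamma$ be the smallest radius, in the given norm, of an ellipsoid containing $K$. For a small constant corruption level, we prove the following.

- Every certificate can be honored with sensitivity $O(\Gamma/n)$. One certificate forces sensitivity $\Omega(\Gamma/(n\log 2d))$ in all norms at once, even if constant-factor losses in accuracy are allowed.
- On $\ell_p$ balls the optimal sensitivity is $\Theta(d^{|1/p-1/2|}/n)$, so it is dimension-independent only for $p=2$.
- Filtering increases the noise of any Gaussian mechanism by only a constant factor. Under pure privacy, calibrated noise loses a factor at least proportional to the outer volume ratio of $K$, which is of order $\sqrt d$ for histograms.
- For the usual spectral certificate, every accurate reweighting of the data has $\ell_1$-sensitivity $\Omega(\sqrt d/n)$.

### 1.2 Related and Prior Work

**Robust Statistics.** Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016, 2017) and Lai, Rao and Vempala (2016). Steinhardt, Charikar and Valiant (2018) developed certificates for general norms.

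Several recent papers study sensitivity directly. Chakraborty, Luo and Barber (2026) find minimax rates under stability constraints. Iverson et al. (2026) bound the effect of corruption on a typical Gaussian sample. Xiang et al. (2026) show that several standard robust aggregators have sensitivity comparable to the diameter of the domain. Fleming and Yoshida (2024) prove sensitivity lower bounds for combinatorial approximation algorithms. We know of no earlier result showing that filtering must raise sensitivity by a factor that grows with the dimension.

**Differential Privacy.** Dwork and Lei (2009) connected robustness to privacy. Liu et al. (2021) privatize each round of the filter, and Kothari, Manurangsi and Velingker (2022) stabilize convex relaxations. Hopkins et al. (2023) and Asi, Ullman and Zakynthinou (2023) use the exponential mechanism. Stable outlier removal is known for criteria based on distances or leverage scores (Tsfadia et al., 2022; Brown, Hopkins and Smith, 2023). Section 5 shows that it does not extend to the spectral criterion. Enclosing ellipsoids also govern the error of approximately private linear queries (Nikolov, Talwar and Zhang, 2013).

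We borrow several tools. Our upper bound uses the Steiner point, a classical Lipschitz selection (Przesławski and Yost, 1989), and averages over a nested family, as Brown, Hopkins and Smith do. Our lower bounds integrate by parts against a score, in the spirit of fingerprinting (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023). One step uses the distance amplification of Alon et al. (1992).

## 2 Preliminaries

### 2.1 Differential Privacy

The domain $K\subset\mathbb R^d$ is a convex body symmetric about the origin, and $\|\cdot\|_K$ is the norm with unit ball $K$. A data set is a multiset of $n$ points of $K$. Two data sets are adjacent if they differ by replacing one point. We write $\mu^S$ for the mean of a multiset $S$, and $B_2$ for the Euclidean unit ball.

**Definition 2.1 (Differential Privacy; Dwork and Roth, 2014).** A randomized map $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. The case $\delta=0$ is called pure.

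**Fact 2.1 (Dwork and Roth, 2014).** Let $\epsilon,\delta\in(0,1)$. Adding $\mathcal N(0,2\ln(1.25/\delta)\Delta^2\epsilon^{-2}I)$ to a function of $\ell_2$-sensitivity at most $\Delta$ is $(\epsilon,\delta)$-differentially private.

### 2.2 Robust Mean Estimation by Filtering

Fix a corruption level $\gamma$, put $k=\lceil\gamma n\rceil$, and assume $k\le n/8$. The symbol $c_\gamma$ denotes a positive quantity that depends only on $\gamma$ and may change between statements.

**Definition 2.2 (Certificate).** A certificate is a family $\mathcal F$ of finite multisets that is closed under deleting points. Its certified hulls are

$$H_j(X)=\operatorname{conv}\{\mu^S: S\subseteq X,\ S\in\mathcal F,\ |S|\ge n-j\}.$$

The main example is the *spectral certificate* with parameter $\sigma$:

$$\sum_{x\in S}(x-\mu^S)(x-\mu^S)^\top\preceq n\sigma^2I.$$

Suppose two subsets of $X$ pass this test and each omits at most $j\le n/4$ points. Comparing each with their intersection by Cauchy–Schwarz shows that their means are within $4\sigma\sqrt{j/n}$. So if the uncorrupted points pass, every point of $H_{2k}(X)$ is within $O(\sigma\sqrt{k/n})$ of their mean.

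**Definition 2.3 (Faithful Estimator).** For $C\ge2$, an estimator $T$ is $C$-faithful to $\mathcal F$ if, whenever $H_k(X)\ne\emptyset$,

$$T(X)\in H+C(H-H),\qquad H=H_{Ck}(X).$$

This says that $T$ inherits the guarantees of the certificate up to constants. If all of $H$ is within $\alpha$ of a target in some seminorm, then $T(X)$ is within $(2C+1)\alpha$ of it. Every filter that finds a certified subset after at most $Ck$ deletions is $C$-faithful, but a faithful estimator need not be a filter.

### 2.3 Ellipsoids and Determinants

For a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, define

$$\Gamma=\min_{\mathcal E\supseteq K}\ \max_{z\in\mathcal E}\|z\|,\qquad 
\beta=\max_{1\le m\le d}\ \max_{x_j\in K,\ \|y_i\|_*\le1}\left|\det(\langle y_i,x_j\rangle)_{i,j\le m}\right|^{1/m},$$

where $\mathcal E$ ranges over centered ellipsoids. These are the factorization norm and the determinant lower bound from discrepancy theory.

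**Fact 2.2 (Matoušek, Nikolov and Talwar, 2020).** $\Gamma\le O(\log 2d)\,\beta$.

The result is stated there for finite matrices, with the rank in place of $d$. Our form follows by taking finite nets of $K$ and of the dual unit ball.

## 3 Sensitivity Guarantees

The characterization rests on two lemmas, both proved in the Appendix.

For the upper bound, let $\mathcal E=RB_2$ be an ellipsoid containing $K$. Let $P_j(X)=H_j(X)$ if that set is nonempty, and $P_j(X)=\{\mu^X\}$ otherwise. With $g\sim\mathcal N(0,I)$, define

$$T_{\mathcal E}(X)=\frac1k\sum_{j=k}^{2k-1}\mathbb E\Big[\operatorname*{argmax}_{z\in P_j(X)}\langle g,R^{-1}z\rangle\Big].\tag{1}$$

**Lemma 3.1.** *Let $L_\gamma=110\sqrt{\ln(1/\gamma)}$. For every certificate, $T_{\mathcal E}(X)\in H_{2k}(X)$ whenever $H_k(X)\neq\emptyset$. For all adjacent $X,X'$,*

$$T_{\mathcal E}(X)-T_{\mathcal E}(X')\in (L_\gamma/n)\,\mathcal E.$$

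**Lemma 3.2.** *Let $C\ge2$, $\gamma\le10^{-5}C^{-3}$ and $n\ge\max\{2d,1/\gamma\}$. There is a certificate $\mathcal F^*$, depending only on $K,n,\gamma$, such that every $C$-faithful estimator satisfies, in every norm,*

$$\Delta T\ge c_\gamma\,\beta/n.$$

*This remains true if $T(X)$ may miss the set in Definition 2.3 by a vector in $\tau K$, where $\tau=\gamma^3/(2d)$.*

In the lower bound, some records are fixed, and the others store the coordinates of a vector $z$. The certificate uses a linear image of $z$ to decide which fixed records are outliers. Integration by parts shows that an estimator of low sensitivity is nearly uncorrelated with the score of $z$. A skewed prior forces every certified mean to be correlated with that score, however the spare deletions are spent.

**Theorem 3.3.** *Under the hypotheses of Lemma 3.2, for every domain and every norm,*

$$\frac{c_\gamma\,\Gamma}{n\log 2d}\ \le\ \sup_{\mathcal F}\ \inf_{T\ C\text{-faithful to }\mathcal F}\Delta T\ \le\ \frac{L_\gamma\,\Gamma}{n}.$$

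*Proof.* Apply Lemma 3.1 to an ellipsoid attaining $\Gamma$. For the lower bound, combine Lemma 3.2 with Fact 2.2. ∎

**Corollary 3.3.1.** *For the unit ball of $\ell_p^d$ and the $\ell_p$ norm, $1\le p\le\infty$, the middle quantity is $\Theta_\gamma(d^{|1/p-1/2|}/n)$.*

*Proof.* A Euclidean ball gives $\Gamma\le d^{|1/p-1/2|}$. Take a Hadamard matrix of order $m\in(d/2,d]$. For $p\le2$, let the $x_j$ be coordinate vectors and the $y_i$ its rows, normalized in the dual norm. For $p\ge2$, let the $y_i$ be coordinate vectors and the $x_j$ its normalized columns. In both cases $\beta\ge m^{|1/p-1/2|}$, and the two lemmas apply. ∎

**Corollary 3.3.2.** *Let $T$ be $C$-faithful to $\mathcal F^*$ with finite sensitivity. Let $Q_T$ be the closed convex hull of its differences on adjacent data sets. Then $Q_T\supseteq\frac{c_\gamma}{n\log 2d}\,\mathcal E$ for some ellipsoid $\mathcal E\supseteq K$.*

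*Proof.* The certificate $\mathcal F^*$ contains all constant multisets, so $T(x,\dots,x)=x$ and $Q_T\supseteq K/n$. Thus $Q_T$ is the unit ball of a norm in which $\Delta T\le1$. Apply Lemma 3.2 and Fact 2.2 in that norm. ∎

For the empirical mean, $Q_T=2K/n$. Filtering forces this body to grow until it contains an ellipsoid, and by Lemma 3.1 any enclosing ellipsoid suffices.

## 4 Differentially Private Robust Mean Estimation

We give two algorithms that work with any certificate. The first adds noise to (1). The second is an exponential mechanism (McSherry and Talwar, 2007). We write $\operatorname{dist}_K$ for distance in $\|\cdot\|_K$.

> **Algorithm 1** `Filter-Then-Perturb`
>
> **Require:** data set $X$, certificate, corruption level $\gamma$, ellipsoid $\mathcal E=RB_2\supseteq K$, parameters $\epsilon,\delta\in(0,1)$
>
> Draw $g\sim\mathcal N(0,I)$.
>
> **Return** $T_{\mathcal E}(X)+\dfrac{L_\gamma\sqrt{2\ln(1.25/\delta)}}{\epsilon n}\,Rg$.

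> **Algorithm 2** `Sample-Near-Hull`
>
> **Require:** data set $X$, certificate, corruption level $\gamma$, parameter $\epsilon$
>
> Set $u_X(z)=\frac1k\sum_{j=k}^{2k-1}\operatorname{dist}_K(z,P_j(X))$.
>
> **Return** a sample with density proportional to $\exp(-\epsilon n\,u_X(z)/104)$.

**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private, and Algorithm 2 is $(\epsilon,0)$-differentially private. Suppose $H_k(X)\neq\emptyset$. Then Algorithm 1 returns a point of $H_{2k}(X)$ plus the displayed noise, and the output $z$ of Algorithm 2 satisfies*

$$\mathbb E\operatorname{dist}_K(z,H_{2k}(X))\le104\,d/(\epsilon n).$$

*Proof.* For Algorithm 1, apply Lemma 3.1 and Fact 2.1 to $R^{-1}T_{\mathcal E}$.

Appendix A.1 shows that $|u_X-u_{X'}|\le52/n$ for adjacent data sets, which gives the privacy of Algorithm 2. The function $U=\epsilon n\,u_X/104$ is convex and vanishes at any $z_0\in H_k(X)$. Integration by parts gives $\mathbb E\,U(z)\le\mathbb E\langle\nabla U(z),z-z_0\rangle=d$. Finally, $u_X\ge\operatorname{dist}_K(\cdot,H_{2k}(X))$. ∎

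The Gaussian mechanism for the unfiltered mean uses the same noise as Algorithm 1, with $2$ in place of $L_\gamma$. Under pure privacy, however, calibrated noise cannot always match Algorithm 2. Define the outer volume ratio by $\operatorname{ovr}(K)=\min_{\mathcal E\supseteq K}(\operatorname{vol}\mathcal E/\operatorname{vol}K)^{1/d}$.

**Theorem 4.2.** *Assume the hypotheses of Lemma 3.2, use the certificate $\mathcal F^*$, and let $\epsilon\le1$. Let $T$ be any function of sensitivity at most $1$ in a norm with unit ball $Q$. Let $Z$ be data-independent noise with $\Pr[Z+u\in E]\le e^\epsilon\Pr[Z\in E]$ for all $u\in Q$ and all events $E$. If*

$$\mathbb E\operatorname{dist}_K(T(X)+Z,H_{Ck}(X))\le\alpha\quad\text{whenever }H_k(X)\ne\emptyset,$$

*then*

$$\alpha\ge c_\gamma\min\left\{\frac1d,\ \operatorname{ovr}(K)\,\frac{d}{\epsilon n}\right\}.$$

*Proof.* Shift $T$ and $Z$ oppositely so that $T(0,\dots,0)=0$. The certified hull of that data set is $\{0\}$, so $\mathbb E\|Z\|_K\le\alpha$. Hence $T(X)$ is within $2\alpha$ of $H_{Ck}(X)$ whenever $H_k(X)\ne\emptyset$. If $2\alpha>\tau$ we are done. Otherwise Lemma 3.2 gives $\beta\le n/c_\gamma$ in the norm of $Q$.

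Let $R_1B_2$ and $R_2B_2$ be the minimum-volume ellipsoids containing $K$ and the polar of $Q$. By the lemma of Dvoretzky and Rogers (1950), these bodies contain $d$-tuples with determinants at least $e^{-d/2}|\det R_1|$ and $e^{-d/2}|\det R_2|$. Therefore $\beta\ge e^{-1}|\det R_1\det R_2|^{1/d}$. Since $Q\supseteq R_2^{-\top}B_2$,

$$(\operatorname{vol}Q/\operatorname{vol}K)^{1/d}\ge c_\gamma\operatorname{ovr}(K)/n.$$

We finish with the volume argument of Hardt and Talwar. Let $t=\lceil d/\epsilon\rceil$. For $u\in tQ$, Markov's inequality and $t$ successive shifts give $\Pr[Z\in u+2\alpha K]\ge e^{-2d}/2$. Integrating over $u$ gives $\operatorname{vol}(2\alpha K)\ge e^{-2d}\operatorname{vol}(tQ)/2$. Take $d$th roots. ∎

For histograms, $K$ is the $\ell_1$ ball and $\operatorname{ovr}(K)=\Theta(\sqrt d)$. For large $n$, calibrated noise therefore incurs error $\Omega_\gamma(d^{3/2}/(\epsilon n))$, while Algorithm 2 incurs $O(d/(\epsilon n))$.

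## 5 Results for the Spectral Filter

The certificate $\mathcal F^*$ is built for the proof. The next theorem, proved in Appendix A.3, shows that the $\ell_1$ obstruction is already present for the standard certificate.

**Theorem 5.1.** *Fix $0<\gamma\le1/10$, and let $d$ be a sufficiently large power of $4$. There are $N=O_\gamma(d\log d)$ points $x_1,\dots,x_N\in\mathbb R^d$ of length $\sqrt d/2$ such that the following holds for all $n\ge N$.*

*Let $w$ map data sets over $\{0,x_1,\dots,x_N\}$ to $\mathbb R^N$. Suppose that*

$$\Big\|\sum_jw_j(X)x_j-\mu^G\Big\|_2\le\frac1{100}$$

*whenever $G\subseteq X$ has at least $(1-\gamma)n$ points and passes the spectral certificate with $\sigma=1$. Then $w$ has $\ell_1$-sensitivity at least $c_\gamma\sqrt d/n$.*

For small $\gamma$, this accuracy requirement is weaker than the usual $O(\sqrt\gamma)$ guarantee. The weights may be negative and need not be supported on the data.

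**Corollary 5.1.1.** *Suppose a filter keeps a subset $S(X)$ of at least $n/2$ points whose mean has this accuracy. Then $|S(X)\triangle S(X')|\ge c_\gamma\sqrt d$ for some adjacent $X,X'$.*

*Proof.* Let $w(X)$ be the normalized histogram of $S(X)$. Then $\|w(X)-w(X')\|_1\le4|S(X)\triangle S(X')|/n$. ∎

By Hölder's inequality, the $\ell_p$-sensitivity of $w$ is at least $c_\gamma N^{1/p-1/2}/(n\sqrt{\log N})$ for $1\le p\le2$. For small $\gamma$, this is tight up to $\sqrt{\log N}$: encode $x_j$ as the coordinate vector $e_j\in\mathbb R^N$ and apply Lemma 3.1.

## 6 Discussion

Our results distinguish the stability of a filter from the stability of a statistic computed after filtering. The spectral filter cannot produce one stable cleaned data set for all later analyses. Yet any specified bounded Euclidean-valued average can be stabilized, because the tie-breaking in (1) is adapted to that average.

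Several limitations remain. Theorem 3.3 leaves a factor $\log 2d$ for general domains, and we have not optimized the dependence on $\gamma$. For $p>2$, our lower bound uses the constructed certificate, and we do not know whether the spectral certificate is equally hard. Finally, (1) can be approximated by sampling when linear optimization over certified hulls is available, but we make no running-time claim for arbitrary certificates.

## 7 Conclusion

The global sensitivity of outlier filtering is determined, up to a logarithm, by the ellipsoids that contain the data domain. This tells us when the plan of filtering and then adding noise succeeds. It always does with Gaussian noise, at a cost independent of dimension. Under pure privacy it can lose a polynomial factor that no choice of estimator or calibrating norm recovers.

## Appendix

### A.1 Proof for Lemma 3.1

Let $X'$ arise from $X$ by replacing $x$ with $x'$, and let $Y$ be the multiset of all $n+1$ points. A certified $S\subseteq X$ gives a certified $S'\subseteq X'$ after deleting $x$ if necessary. When a deletion occurs,

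$$\mu^S-\mu^{S'}=(x-\mu^{S'})/|S|.\tag{2}$$

If $S\subseteq Y$ has at least $n-2k$ points, then $|Y\setminus S|\le3k$ and

$$\mu^S-\mu^Y=-\frac1{|S|}\sum_{y\in Y\setminus S}(y-\mu^Y).\tag{3}$$

**Lemma A.1.** *Let the numbers $h_j^X,h_j^{X'}$, for $k\le j\le2k$, lie in an interval of length $2b$, and let $a\ge0$. Suppose $|h_j^X-h_j^{X'}|\le a$ when $H_j(X)$ and $H_j(X')$ are both empty. Suppose $h_j^X\le h_{j+1}^{X'}+a$ when $j<2k$ and $H_j(X)\ne\emptyset$, and likewise with $X,X'$ exchanged. Then the averages of $h^X_j$ and $h^{X'}_j$ over $k\le j<2k$ differ by at most $a+4b/k$.*

*Proof.* If either hull is nonempty at $j$, both are nonempty at $j+1$. So at most one index has exactly one empty hull, and it contributes at most $2b$ to $\sum_j(h_j^X-h_j^{X'})$. Each index with two empty hulls contributes at most $a$. The remaining indices form an interval on which $h_j^X-h_j^{X'}\le a+h_{j+1}^{X'}-h_j^{X'}$. These last differences telescope to at most $2b$. The reverse inequality follows by symmetry. ∎

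Change coordinates so that $\mathcal E=B_2$, and let $h_j^X(g)=\max_{z\in P_j(X)}\langle g,z\rangle$. The maximizer is almost surely $\nabla h_j^X(g)$. If $H_k(X)\ne\emptyset$, it lies in the convex set $H_{2k}(X)$, and hence so does $T_{\mathcal E}(X)$.

Write $\bar h^X$ for the average over $k\le j<2k$. Gaussian integration by parts gives $T_{\mathcal E}(X)=\mathbb E[g\,\bar h^X(g)]$. Applying Cauchy–Schwarz in each unit direction,

$$\|T_{\mathcal E}(X)-T_{\mathcal E}(X')\|_2\le\|\bar h^X-\bar h^{X'}\|_{L_2}.$$

By (2) and (3), Lemma A.1 applies for each $g$ with

$$a=\frac2n\Big(|\langle g,x\rangle|+|\langle g,x'\rangle|+\frac2n\sum_{y\in Y}|\langle g,y\rangle|\Big),\qquad b=\frac{6k}n\,\zeta.$$

Here $\zeta$ is the average of the $3k$ largest values of $|Z_y|$, where $Z_y=\langle g,y-\mu^Y\rangle$. We have $\|a\|_{L_2}\le10/n$. Each $Z_y$ is centered Gaussian with variance at most $4$, so $\mathbb E e^{Z_y^2/16}\le\sqrt2$. By Jensen's inequality,

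$$e^{\mathbb E\zeta^2/16}\le\frac1{3k}\sum_y\mathbb E e^{Z_y^2/16}\le\frac nk\le\frac1\gamma.$$

Thus $\|a+4b/k\|_{L_2}\le(10+96\sqrt{\ln(1/\gamma)})/n\le L_\gamma/n$. ∎

For Algorithm 2, apply Lemma A.1 to $h_j^X=-\operatorname{dist}_K(z,P_j(X))$. Equations (2) and (3) allow $a=4/n$ and $b=12k/n$, giving sensitivity $52/n$.

### A.2 Proof for Lemma 3.2

The certificate will contain every constant multiset. Fix a norm, and choose a tuple $(x_1,\dots,x_m;y_1,\dots,y_m)$ attaining $\beta$. Let $\rho=\max_{x\in K}\|x\|$. Then $\rho\le\beta\le\sqrt m\,\rho$, the second inequality being Hadamard's.

Since $T(x,\dots,x)\in x+\tau K$ for all $x\in K$, we have $n\Delta T\ge\rho/2$. This proves the lemma when $m$ is below any threshold depending only on $\gamma$. We may therefore assume that $m$ is large. We may also assume $n\Delta T\le\beta$, so that $\|T(X)\|\le2\beta$ for all $X$.

**Step 1: consequences of maximality.** Put

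$$M_{ij}=\langle y_i,x_j\rangle,\qquad A=\beta M^{-1},\qquad \ell_j=\sum_i(M^{-1})_{ji}\,y_i.$$

Then $\langle\ell_j,x_l\rangle=\mathbf 1\{j=l\}$. By Cramer's rule and maximality, $|\langle\ell_j,x\rangle|\le1$ for all $x\in K$.

Every $t\times t$ minor of $M$ has absolute value at most $\beta^t$, and $|\det M|=\beta^m$. Jacobi's complementary minor identity shows that every minor of $A$ has absolute value at most $1$. By Cauchy–Binet, the singular values $\lambda_1\ge\dots\ge\lambda_m$ of $A$ satisfy $\lambda_t^{2t}\le\binom mt^2$. Hence

$$\lambda_t\le em/t.\tag{4}$$

**Step 2: a skewed prior.** Write $t_\pm=\max\{\pm t,0\}$. Let $\xi\in\mathbb R^m$ have independent coordinates with density proportional to $e^{-V}$, where

$$V(t)=\frac{t_-^2}2+\frac{t_+^2}{2\gamma^2},\qquad V'(t)=-t_-+\frac{t_+}{\gamma^2}.$$

Then $\Pr[\xi_j>0]\le\gamma$, $\mathbb E(\xi_j)_-\ge3/4$ and $\mathbb E\xi_j^2\le1$. Since $V$ is $1$-strongly convex, a $1$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Ledoux, 2001).

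Let $f>0$ be small in terms of $\gamma$. For $F\subseteq[m]$, let $\Pi_F$ project orthogonally onto the span of the columns of $A$ indexed by $F$ and the top $\lfloor fm\rfloor$ left singular vectors of $A$. Let $\Xi$ be the set of $\xi$ satisfying

$$|\{j:\xi_j>0\}|\le2\gamma m,\qquad \sum_j(\xi_j)_-\ge m/2,\qquad \|\xi\|_2^2\le2m,$$

$$\|\Pi_F(\xi-\mathbb E\xi)\|_2\le\gamma^3\sqrt m\quad\text{for all }|F|\le fm.$$

The first three conditions fail with probability $e^{-\Omega_\gamma(m)}$. Each projected norm has mean at most $\sqrt{2fm}$, so the last condition fails with probability at most

$$(e/f)^{fm}\exp\big(-(\gamma^3-\sqrt{2f})^2m/2\big).$$

For small enough $f$, we get $\Pr[\xi\notin\Xi]\le e^{-\Omega_\gamma(m)}$.

Set $z=A^{-1}\xi$ and $\omega=f\gamma^3/e$. Suppose $\xi,\xi'\in\Xi$, and $|z_i-z_i'|\le\omega$ outside a set $F$ of size at most $fm$. The matrix $(I-\Pi_F)A$ annihilates the coordinates in $F$ and has norm at most $e/f$ by (4). Therefore

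$$\|\xi-\xi'\|_2\le\|\Pi_F(\xi-\xi')\|_2+(e/f)\,\omega\sqrt m\le3\gamma^3\sqrt m.\tag{5}$$

**Step 3: the data sets and the certificate.** Let $r=\lfloor n/(2m)\rfloor$ and $n'=n-rm$. Then $n/4\le rm\le n/2$ and $n'\ge m$.

Choose sets $J_1,\dots,J_{n'}\subseteq[m]$ of size at most $D=\lceil4/f\rceil$ such that any $n'/2$ or more of them cover all but at most $fm$ indices. Such sets exist: if each consists of $D$ uniform draws, a union bound gives failure probability at most $2^m2^{n'}e^{-fDn'/2}<1$.

Let $\pi$ be the density of $z$, with marginals $\pi_i$. For each $i$, choose a grid $\Lambda_i=o_i+\omega\mathbb Z$ with

$$\sum_{t\in\Lambda_i}\pi_i(t)\le1/\omega.\tag{6}$$

This is possible because the left side averages to $1/\omega$ over the offset $o_i$.

Fix a nonzero $x_0\in K$, independently of the norm. For $l\le n'$, the $l$th *tag* of $\xi$ is a point $tx_0$ with $0<t<\tau$. The number $t$ injectively encodes the chosen tuple, the index $l$, and the grid cells containing $z_i$ for $i\in J_l$. There are only continuum many such labels over all tuples, so one injection serves for all norms. No tag equals one of the $x_j$, since $|\langle\ell_j,tx_0\rangle|<1$.

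Let $X(\xi)$ consist of the $n'$ tags and $r$ copies of each $x_j$. Let $G(\xi)$ be obtained by deleting the copies of those $x_j$ with $\xi_j>0$.

Define $\mathcal F^*$ to consist of the constant multisets and all submultisets of the sets $G(\xi)$, $\xi\in\Xi$. Here we include every tuple of sufficiently large size $m$ that attains $\beta$ for some norm. For $\xi\in\Xi$, at most $2\gamma mr\le k$ points were deleted, so $H_k(X(\xi))\neq\emptyset$.

**Step 4: faithful estimators correlate with the score.** Define

$$v(\xi)=\sum_jV'(\xi_j)\,\ell_j.$$

Fix $\xi\in\Xi$. By Step 1, every $x\in\tau K$ satisfies

$$|\langle v,x\rangle|\le\tau\|\xi\|_1/\gamma^2\le\gamma.\tag{7}$$

Put $\eta=Ck/n$, so that $2\gamma\le\eta\le2C\gamma<0.01$. Let $S\subseteq X(\xi)$ be certified with $|S|\ge(1-\eta)n$. It contains at least $n'/2$ distinct tags, so it is not constant and lies in some $G(\xi')$.

The points $x_j$ of any tuple are linearly independent, so at most one of them is a multiple of $x_0$. Some tag in $S$ is therefore a tag of $\xi'$, and the two tuples coincide. Every tag in $S$ is then a tag of $\xi'$. The covering property of the $J_l$ gives (5).

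Let $S$ contain $r_j$ copies of $x_j$, and set $a=\frac rn\sum_j(\xi_j)_-\in[1/8,1]$. Using (7) for the tags,

$$\Big|a+\frac1n\sum_{x\in S}\langle v,x\rangle\Big|\le\frac1n\sum_j(r-r_j)(\xi_j)_-+\frac1{n\gamma^2}\sum_jr_j(\xi_j)_++\gamma.$$

The first term on the right is at most $\sqrt{r\eta n}\,\sqrt{2m}/n\le\sqrt\eta$. If $r_j>0$, then $\xi_j'\le0$ and so $(\xi_j)_+\le|\xi_j-\xi_j'|$. By (5), the second term is at most $3\gamma/2$. After normalizing,

$$|a+\langle v,\mu^S\rangle|\le\frac{\sqrt\eta+5\gamma/2+\eta}{1-\eta}\le2\sqrt\eta.$$

This bound extends to all of $H_{Ck}(X(\xi))$ by convexity. Faithfulness and (7) now give

$$\langle v,T(X(\xi))\rangle\le-\tfrac18+(4C+2)\sqrt\eta+\gamma\le-\tfrac1{10}.$$

For arbitrary $\xi$, the bounds $|A_{ji}|\le1$ and $\|T\|\le2\beta$ give $|\langle v,T\rangle|\le2m\sum_j|V'(\xi_j)|$. The right side has $L_2$ norm $O_\gamma(m^2)$. The complement of $\Xi$ has exponentially small probability, so for large $m$,

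$$\mathbb E\langle v(\xi),T(X(\xi))\rangle\le-1/20.\tag{8}$$

**Step 5: stable estimators do not.** Let $s_i=-\partial_i\log\pi(z)=\sum_jA_{ji}V'(\xi_j)$. Then $v=\beta^{-1}\sum_is_iy_i$.

The bounded function $z\mapsto\langle y_i,T(X(Az))\rangle$ is constant on grid cells. When $z_i$ crosses a point of $\Lambda_i$, exactly $d_i=|\{l:i\in J_l\}|$ records change, so the function jumps by at most $d_i\Delta T$. Integrating by parts in $z_i$ and using (6),

$$\big|\mathbb E[s_i\langle y_i,T\rangle]\big|\le d_i\,\Delta T\sum_{t\in\Lambda_i}\pi_i(t)\le d_i\,\Delta T/\omega.$$

Since $\sum_id_i\le Dn$, comparison with (8) gives

$$\Delta T\ge\frac{\omega}{20D}\cdot\frac\beta n.$$

Both $\omega$ and $D$ depend only on $\gamma$. ∎

### A.3 Proof for Theorem 5.1

Write $\Delta$ for the $\ell_1$-sensitivity of $w$. We may assume $n\Delta\le\sqrt d$.

**Step 1: the construction.** Let $t$ be standard normal, with density $\varphi$, and put $\kappa=\mathbb E[t\tanh t]=\mathbb E\operatorname{sech}^2t\in[1/\sqrt3,1]$. Choose a smooth, $\frac12$-Lipschitz function $p_{\rm out}:\mathbb R\to[0,\frac12]$ that vanishes exactly on $(-\infty,1/\gamma]$. Set

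$$\theta=\mathbb E[t\,p_{\rm out}(t)]/\kappa,\qquad p_{\rm in}(t)=\theta(2-\tanh t),\qquad p=p_{\rm in}+p_{\rm out}.$$

Then $0<\theta<1/8$, $\theta\le p\le1-\theta$ and $|p'|\le1$. Moreover,

$$\mathbb E[t\,p(t)]=0,\qquad \mathbb E\,p_{\rm in}=2\theta,\qquad \mathbb E\,p_{\rm out}\le\gamma\theta.$$

When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ whose cross inner products all have absolute value $d^{-1/2}$ (Calderbank et al., 1997). Take $b=\lceil5\ln d/\theta\rceil$ of them. List their vectors as $u_1,\dots,u_N$, with $N=bd$, and let $x_j=\sqrt d\,u_j/2$.

Draw $a\sim\mathcal N(0,I_d)$ and write $a_j=\langle a,u_j\rangle$. Given $a$, independently declare each $j$ an inlier with probability $p_{\rm in}(a_j)$, an outlier with probability $p_{\rm out}(a_j)$, and absent otherwise. Let $q_j\in\{0,1\}$ indicate that $j$ is present.

Put $n_0=\lceil3\theta N\rceil$ and $r=\lfloor n/n_0\rfloor$, so that $n/(8\theta N)\le r\le n/(3\theta N)$. The data set contains $r$ copies of $x_j$ for each of the first $n_0$ present indices (or all of them, if there are fewer), padded with zeros. It depends only on $q$, so we may write $w(q)$. Changing one bit of $q$ replaces at most $r$ records.

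**Step 2: accuracy forces correlation.** With probability at least $1-2d^{-4}$, all of the following hold:

- At most $3\theta N$ indices are present, and at most $2\gamma\theta N$ are outliers.
- $\sum_{\rm inliers}a_j\le-\theta N/2$ and $\|a\|_2\le2\sqrt d$.
- $\sum_{\rm inliers}u_ju_j^\top\preceq6\theta b\,I$.

Within one basis, the pairs consisting of $a_j$ and the status of $j$ are independent and identically distributed. Scalar concentration and a union bound over the bases give the first two items. For the third, the conditional expectation given $a$ is at most $3\theta b\,I$. The matrix Chernoff bound (Tropp, 2012) gives failure probability at most $d(e/4)^{3\theta b}\le d^{-4}$.

On this event, let $G$ consist of the inlier copies and the zeros. Then

$$|G|\ge(1-\gamma)n,\qquad \sum_{x\in G}xx^\top\preceq nI,\qquad \langle a,\mu^G\rangle\le-\sqrt d/32.$$

The accuracy assumption yields

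$$\sum_ja_jw_j=\frac2{\sqrt d}\Big\langle a,\sum_jw_jx_j\Big\rangle\le-\frac1{16}+\frac1{25}<-\frac1{50}.$$

On every data set, comparison with the all-zero data set gives $\|\sum_jw_jx_j\|_2\le1/100+n\Delta\sqrt d/2\le d$. Hence $\sum_ja_jw_j$ has $L_2$ norm at most $2d$, and the exceptional event contributes $o(1)$ to its mean. For large $d$,

$$\mathbb E\sum_ja_jw_j\le-1/100.\tag{9}$$

**Step 3: stability prevents correlation.** Fix $j$. For $s\in\{0,1\}$, let $q^{j\to s}$ be $q$ with its $j$th bit set to $s$, and define $F_s(a)=\mathbb E[w_j(q^{j\to s})\mid a]$. With $p_1=p$ and $p_0=1-p$,

$$\mathbb E[a_jw_j]=\sum_{s}\mathbb E[a_j\,p_s(a_j)F_s(a)].$$

For both values of $s$, we have $\int t\,p_s(t)\varphi(t)\,dt=0$. Consequently $|\int_x^\infty t\,p_s(t)\varphi(t)\,dt|\le\varphi(x)$ for every real $x$. Integration by parts in the direction $u_j$ gives

$$|\mathbb E[a_jw_j]|\le\sum_s\mathbb E|\partial_{u_j}F_s(a)|.$$

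Let $D_lw(q)=w(q^{l\to1})-w(q^{l\to0})$. The function $F_s$ is multilinear in the probabilities $p(a_l)$ for $l\ne j$, so

$$\partial_{u_j}F_s(a)=\sum_{l\ne j}\langle u_l,u_j\rangle\,p'(a_l)\,\mathbb E[D_lw_j(q^{j\to s})\mid a].$$

Here $|\langle u_l,u_j\rangle|\le d^{-1/2}$. Given $a$ and the other bits, each value of $q_j$ has probability at least $\theta$. Therefore

$$|\mathbb E[a_jw_j]|\le\frac1{\theta\sqrt d}\sum_{l\ne j}\mathbb E|D_lw_j(q)|.$$

Summing over $j$ and using $\|D_lw\|_1\le r\Delta$,

$$\Big|\mathbb E\sum_ja_jw_j\Big|\le\frac{Nr\Delta}{\theta\sqrt d}\le\frac{n\Delta}{3\theta^2\sqrt d}.$$

Together with (9), this gives $\Delta\ge3\theta^2\sqrt d/(100n)$. ∎
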